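# Label Reversals on the Regularization Path of Max-Margin Graph Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how often a confident graph-induced label can be reversed as the harmonic function solution is regularized. On every undirected graph, the average vertex reverses a label of confidence $\varepsilon$ at most $(c^*+o(1))\ln^2(1/\varepsilon)$ times, where $c^*\approx0.123$ is an explicit constant. The bound does not depend on the size, weights, or labels of the graph, and we prove that the constant is optimal. On directed graphs, the answer is of order $1/\varepsilon$. We conclude that, for a typical threshold, the regularization path of max-margin graph cuts contains only linearly many training sets.

## 1 INTRODUCTION

Graph-based semi-supervised learning infers missing labels from the similarities between examples. A standard tool is the harmonic function solution (Zhu et al., 2003). Kveton et al. (2010) regularize this solution by a parameter $\gamma$, discard the examples whose confidence is below a threshold $\varepsilon$, and train a support vector machine (SVM) on the rest. The resulting *max-margin graph cuts* are meant to move gradually from semi-supervised learning at $\gamma=0$ to supervised learning at $\gamma=\infty$.

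This paper asks how gradual that movement is. Confidence need not be monotone in $\gamma$. An example can leave the training set as a positive and return as a negative, and it can do so repeatedly. We call such an event a *reversal*. We prove that the supremum, over all undirected graphs, of the average number of reversals per unlabeled vertex is:

$$(c^*+o(1))\ln^2\frac1\varepsilon,\qquad c^*=\frac1{2\pi^2}+\frac1{2\pi^3}+\frac1{2\pi}\int_{\pi/2}^{\pi}\frac{\sin\theta\,d\theta}{(\sin\theta-\theta\cos\theta)^2}\approx0.123. \tag{1}$$

To our knowledge, this quantity has not been studied. Existing techniques give bounds that grow with the number of vertices, with the condition number of the Laplacian, or polynomially with $1/\varepsilon$.

The paper has two further results. First, we give a non-asymptotic bound for each individual vertex. Second, we find the worst-case number of changes to the training set along the whole path, averaged over the threshold, again with a sharp constant.

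Section 2 reviews the regularized solution and Section 3 defines reversals. Section 4 discusses existing work and shows that both the threshold and the symmetry of the graph are needed. Section 5 proves the upper and lower bounds.

We use the following notation. The labeled and unlabeled vertices are $l$ and $u$, the observed labels are $\mathbf y_l\in\{-1,1\}^l$, and $n_u=|u|$. The average over $j\in u$ is $\operatorname{avg}_j$, and $i$ is the imaginary unit. We write $\Lambda=\ln(1/\varepsilon)$. All $o(1)$ terms in our propositions are uniform over graphs and labels as $\varepsilon\to0$.

## 2 REGULARIZED HARMONIC FUNCTION SOLUTION

In this section, we collect the facts that our analysis needs. Let $W$ be a symmetric matrix of nonnegative weights, $L$ its Laplacian, and $A=L_{uu}$. We assume that every component contains a labeled vertex, since the regularized solution vanishes on the other components. Then $A$ is positive definite, and the solution on $u$ is:

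$$\ell(\gamma)=(A+\gamma)^{-1}W_{ul}\mathbf y_l=A(A+\gamma)^{-1}\ell(0).$$

This is a rational function of $\gamma$ whose poles are negative.

Consider the continuous-time random walk with jump rates $W$. Let $\tau$ be the time at which it reaches $l$, and let $Y$ be the label that it finds. Then:

$$\ell_j(z)=\mathbb E_j[Ye^{-z\tau}]\qquad(\operatorname{Re}z\ge0). \tag{2}$$

The unsigned version is $h_j(\gamma)=\mathbb E_j[e^{-\gamma\tau}]$, or equivalently $h(\gamma)=A(A+\gamma)^{-1}\mathbf 1$. It decreases from 1 to 0, and:

$$|\ell_j(\gamma)|\le h_j(\gamma),\qquad|\ell_j(\gamma)-\ell_j(0)|\le1-h_j(\gamma). \tag{3}$$

The max-margin graph cut is the SVM trained on $l$ and on those $j\in u$ with $|\ell_j(\gamma)|\ge\varepsilon$. The latter receive the labels $\operatorname{sgn}\ell_j(\gamma)$.

## 3 LABEL REVERSALS

The number of *reversals* $R_j(\varepsilon)$ is the largest $N$ for which there are $0<\gamma_0<\dots<\gamma_N$ such that the values $\ell_j(\gamma_m)$ alternate in sign and have modulus at least $\varepsilon$. It is zero if no such points exist.

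Our upper bounds cover a wider class of oscillations. We call $\gamma_0<\dots<\gamma_N$ a *swing sequence* if the differences $\ell_j(\gamma_m)-\ell_j(\gamma_{m-1})$ alternate in sign and have modulus at least $\varepsilon$. The largest such $N$ is the number of *swings* $S_j(\varepsilon)$. Clearly $R_j(\varepsilon)\le S_j(\varepsilon)$.

The constant $c^*$ arises as follows. Call a pair $(\theta,\beta)$ *admissible* if $\pi/2<\theta<\pi$ and $-1<\beta<\sin\theta$. For $|t|\le1$, let:

$$\omega^*(t)=\inf_{(\theta,\beta)\text{ admissible}}\frac{1-\beta t}{\theta},\qquad c^*=\frac1\pi\int_{-1}^1\omega^*(t)\,dt. \tag{4}$$

Informally, each vertex has a central value of $\ln\gamma$, and at offset $t\Lambda$ from it a typical vertex can oscillate with angular frequency at most $\omega^*(t)\Lambda$.

To evaluate (4), let $d(\theta)=\sin\theta-\theta\cos\theta$, which increases from 1 to $\pi$ on $[\pi/2,\pi]$. The derivative of $(1-t\sin\theta)/\theta$ in $\theta$ is $(t\,d(\theta)-1)/\theta^2$. Therefore:

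$$\omega^*(t)=\begin{cases}(1+t)/\pi&-1\le t\le0,\\ 1/\pi&0\le t\le1/\pi,\\ t\,|\cos\theta|\ \text{ where } d(\theta)=1/t&1/\pi\le t\le1.\end{cases} \tag{5}$$

Integrating (5) gives the expression in (1).

## 4 EXISTING WORK

Work on regularization paths either follows the path exactly or approximates it. We review both approaches and then consider directed graphs.

### 4.1 EXACT PATHS

The exact paths of SVMs and the lasso can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). For label propagation, the closest work is by Du et al. (2025), who build on Balcan and Sharma (2021). They count the roots of rational functions in closely related families, and obtain $O(n)$ label changes per vertex and $O(n^2)$ in total on $n$ vertices. The same argument gives $R_j(\varepsilon)\le n_u-1$.

Without a threshold, the quadratic total is unavoidable. Join each of $K$ hubs to each of $K$ relays by a unit edge. Join relay $m\in\{1,\dots,K\}$ to a positive and a negative labeled vertex with weights $(m\pm c_m)/2$, where $|c_m|\le1$. The solution at every hub is a positive multiple of $\sum_mc_m/(K+m+\gamma)$. By partial fractions, the $c_m$ can be chosen so that this sum has $K-1$ simple positive roots. Thus $2K$ unlabeled vertices change sign at least $K(K-1)$ times.

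### 4.2 APPROXIMATE PATHS

Resolvent paths are well approximated in spaces whose dimension is logarithmic in both the spectral range and the inverse accuracy (Maday et al., 2002; Beckermann & Townsend, 2017). With Gaussian weights, the spectral range can be arbitrarily large even on a small graph. Jump inequalities for Markov operators do not depend on the graph, but they are of order $\varepsilon^{-2}$ (Mirek et al., 2020). In our setting, (2) gives the better bound $R_j(\varepsilon)\le1/(2\varepsilon)$, because $\ell_j$ has total variation at most 1. For PageRank, Bressan and Peserico (2010) study rank changes under the damping factor, and Gleich and Kloster (2016) study paths in the accuracy parameter.

The rate $\ln^2(1/\varepsilon)$ is familiar from the rational approximation of $|x|$ (Newman, 1964). Our contribution is to show that it governs all undirected graphs, and to find its constant.

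### 4.3 THRESHOLDING FAILS ON DIRECTED GRAPHS

The bound $1/(2\varepsilon)$ also holds when $W$ is not symmetric, and it is then asymptotically tight. Take $K$ relays, where relay $m$ has one outgoing edge, of weight $\lambda_m$, to a vertex labeled $(-1)^m$. Add many hubs, each with an edge of weight $wp_m$ to relay $m$, where $p_K=1/(2K-1)$ and all other $p_m$ equal $2/(2K-1)$. At a hub:

$$\ell_j(\gamma)=\frac w{w+\gamma}\sum_m(-1)^mp_m\frac{\lambda_m}{\lambda_m+\gamma}.$$

Let $0=\lambda_0<\lambda_1\ll\dots\ll\lambda_K\ll w$. For $\lambda_{m-1}\ll\gamma\ll\lambda_m$, the solution is arbitrarily close to $(-1)^m/(2K-1)$. Hence almost all vertices have $K-1$ reversals whenever $2K-1<1/\varepsilon$. Symmetry therefore reduces the worst case from $1/\varepsilon$ to $\ln^2(1/\varepsilon)$.

## 5 THEORETICAL ANALYSIS

We first show that a typical vertex has a single time scale, which gives the order of the upper bound. Complex values of $\gamma$ then give its constant. Next, we construct matching graphs. Finally, we count training sets.

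### 5.1 TIME SCALES

The next lemma combines reversibility with the classical fact that a stationary observer is uniformly placed within the current excursion. See Aldous and Fill (2002) for background on stationary hitting times.

**Lemma 1.** *For $0<a<1$, let $M_j(a)=\mathbb E_j[\tau^a]\,\mathbb E_j[\tau^{-a}]$. Then $M_j(a)\ge1$ and $\operatorname{avg}_jM_j(a)=\pi a/\sin(\pi a)$.*

**Proof:** The first claim is Jensen's inequality. From vertex $j$, the time $\tau$ has density $(e^{-tA}A\mathbf 1)_j$. Start two independent walks from the same uniformly random vertex of $u$. Since $A$ is symmetric, their times $\tau$ and $\tau'$ have joint density $n_u^{-1}\mathbf 1^{\mathsf T}A^2e^{-(t+t')A}\mathbf 1$. This depends only on $t+t'$, so $\tau/(\tau+\tau')$ is uniform on $[0,1]$. Thus:

$$\operatorname{avg}_jM_j(a)=\mathbb E[(\tau/\tau')^a]=\int_0^1x^a(1-x)^{-a}dx=\frac{\pi a}{\sin\pi a}.\qquad\blacksquare$$

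Let $q_j$ be the smallest integer power of $e$ with $h_j(q_j)\le1/2$. By Jensen's inequality, $h_j(q_j)\ge h_j(q_j/e)^e>1/8$. The inequalities $1-e^{-x}\le x^a$ and $e^{-x}\le x^{-a}$ give:

$$(1-h_j(q))\,h_j(r)\le M_j(a)\,(q/r)^a\qquad(q,r>0). \tag{6}$$

Taking $q=q_j$ or $r=q_j$, we obtain for all real $s$:

$$h_j(q_je^s)\le2M_j(a)e^{-as},\qquad1-h_j(q_je^s)\le8M_j(a)e^{as}. \tag{7}$$

We often work with the centered path $g_j(s)=\ell_j(q_je^s)$, which is analytic for $|\operatorname{Im}s|<\pi$.

**Proposition 1.** *Let $0<\varepsilon\le1$. A swing sequence has at most $\log_3(9/\varepsilon)$ points in any interval $[x,2x]$, and:*

$$S_j(\varepsilon)\le4\log_2\frac{16M_j(1/2)}\varepsilon\,\log_3\frac9\varepsilon.$$

*In particular:*

$$\operatorname{avg}_jS_j(\varepsilon)\le4\log_2\frac{8\pi}\varepsilon\,\log_3\frac9\varepsilon,\qquad\max_jS_j(\varepsilon)\le4\log_2\frac{8\pi n_u}\varepsilon\,\log_3\frac9\varepsilon.$$

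**Proof:** By (2), $|\ell_j|\le1$ on the disc with center and radius $3x/2$. Let $k=\lfloor\log_3(1/\varepsilon)\rfloor+1$. By Cauchy's estimates, the Taylor polynomial of degree $k$ at $3x/2$ has error at most $3^{-k}/2<\varepsilon/2$ on $[x,2x]$. So its differences along a swing sequence also alternate in sign. Its derivative changes sign at most $k-1$ times, so the interval contains at most $k+1\le\log_3(9/\varepsilon)$ points.

Let $M=M_j(1/2)$. By (3) and (7), $g_j(s)$ is less than $\varepsilon/2$ away from 0 when $s>2\ln(4M/\varepsilon)$, and from $\ell_j(0)$ when $s<-2\ln(16M/\varepsilon)$. Each of these ranges contains at most one point. The remaining values of $\gamma$ are covered by at most $4\log_2(8M/\varepsilon)+1$ intervals $[x,2x]$, which proves the bound on $S_j$. The last two bounds follow from $\operatorname{avg}_jM_j(1/2)=\pi/2$ and the concavity of the logarithm. $\blacksquare$

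### 5.2 SHARP UPPER BOUND

The random walk controls $\ell(z)$ only for $\operatorname{Re}z\ge0$. To go further, we use the following theorem of Liskevich and Perelmuter (1995); see also Haase (2015). *If $e^{-tB}$ is a symmetric sub-Markovian semigroup on a measure space and $1<p<\infty$, then $e^{-tB}$ is a contraction on $L^p$ for all complex $t$ with $|\arg t|<\arccos|1-2/p|$.* We apply it to a Doob transform of the walk, chosen separately for each time scale.

**Lemma 2.** *For every admissible $(\theta,\beta)$, there is a constant $C$, independent of the graph and its labels, such that:*

$$\operatorname{avg}_j\int_{\mathbb R}|g_j'(s+i\theta)|\,e^{\beta s}\,ds\le C.$$

**Proof:** Constants in this proof depend only on $\theta$ and $\beta$. Let $G(z)=zA(A+z)^{-2}\ell(0)$, so that $g_j'(w)=-G_j(q_je^w)$. Fix a real $s$. For an integer $k$, write:

$$q=e^k,\qquad r=qe^s,\qquad z=re^{i\theta},\qquad u_k=\{j:q_j=q\}.$$

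We bound $G(z)$ on $u_k$ and sum over $k$.

*Case $s\ge-1$.* Choose $a\in(0,1)$ and $\alpha\in(0,\sin\theta)$ with $a\alpha>\beta$. Let $p=2/(1+\alpha)$, so that $1<p<2$ and $2-p=\alpha p$.

Let $v=\mathbf 1-h(q)>0$ and $V=\operatorname{diag}(v)$. Since $Av=qh(q)\ge0$, the matrix $B=V^{-1}AV$ has nonnegative row sums. Its off-diagonal entries are nonpositive, and it is self-adjoint for the weights $v_j^2$. So the quoted theorem applies to $B$. Equivalently, when $|\arg t|<\arccos\alpha$, the matrix $e^{-tA}$ is a contraction in the norm:

$$\|f\|^p=\sum_jv_j^{2-p}|f_j|^p.$$

As $\alpha<\sin\theta$, we can fix $\varphi$ with $\theta-\pi/2<\varphi<\arccos\alpha$. Integrating $e^{-t(A+z)}$ along the ray $\arg t=-\varphi$ gives $\|(A+z)^{-1}\|\le1/(r\cos(\theta-\varphi))$. Moreover:

$$G(z)=z(A+z)^{-1}\big[I+(r-z)(A+z)^{-1}\big]\ell(r).$$

Together with (3), this yields $\|G(z)\|\le C\|h(r)\|$. Since $v_j\ge1/2$ on $u_k$ and $h_j^p\le h_j^{2-p}$:

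$$\sum_{j\in u_k}|G_j(z)|^p\le C\sum_{j\in u}\big[(1-h_j(e^k))\,h_j(e^{k+s})\big]^{2-p}.$$

Let $m=k-\ln q_j$. By (6) and (7), the bracket is at most $8M_j(a)\min\{e^{am},e^{-as},e^{-a(m+s)}\}$. We use the three terms for $m\le-s$, for $-s<m<0$, and for $m\ge0$, respectively. The sum over $k$ of the $j$-th term on the right is then at most $CM_j(a)(2+s)e^{-a\alpha ps}$. Lemma 1 and Jensen's inequality give:

$$\operatorname{avg}_j|g_j'(s+i\theta)|\le C(2+s)e^{-a\alpha s}. \tag{8}$$

*Case $s<-1$.* Write $G(z)=z(A+r)^{-1}(\ell(r)+\xi^k)$, where:

$$\xi^k=\mu(A/r)\,\ell(0),\qquad\mu(x)=\frac{x(x+1)}{(x+e^{i\theta})^2}-\frac x{x+1}.$$

For $x>0$, we have $|\mu(x)|\le C\min\{x,1/x\}$. So the spectral theorem gives $\sum_k\|\xi^k\|_2^2\le C\|\ell(0)\|_2^2\le Cn_u$.

Let $\Delta^k=h(r)-h(q)$, whose entries lie in $[0,1]$. By the resolvent identity, $(A+r)^{-1}h(q)=\Delta^k/(q-r)$. The matrix $(A+r)^{-1}$ is symmetric and entrywise nonnegative, and $8h_j(q)\ge1$ on $u_k$. Hence:

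$$\sum_{j\in u_k}|G_j(z)|\le\frac{8r}{q-r}\sum_{j\in u}\Delta_j^k(1+|\xi_j^k|)\le Ce^s\sum_{j\in u}\big(\Delta_j^k+|\xi_j^k|^2\big).$$

The intervals $[k+s,k]$ cover each point at most $1+|s|$ times, and $h_j$ has total variation 1. Therefore $\sum_k\Delta_j^k\le1+|s|$, and:

$$\operatorname{avg}_j|g_j'(s+i\theta)|\le C(1+|s|)e^s. \tag{9}$$

Since $-1<\beta<a\alpha$, the bounds (8) and (9) are integrable against $e^{\beta s}$. $\blacksquare$

We convert this estimate into a count by a Blaschke product argument, which is standard in the theory of widths (Fisher & Micchelli, 1980).

**Lemma 3.** *Fix $\theta\in(\pi/2,\pi)$, $D,b>0$, and $\rho>Db/(\pi\theta)$. The following holds for all large $\Lambda$. Let $H$ be analytic on the closed strip $|\operatorname{Im}w|\le\theta$, be real on $\mathbb R$, and tend to 0 uniformly at both ends of the strip. Suppose that $\int|H(s+i\theta)|\,ds\le Q$ with $Q>0$, and that $H$ alternates in sign, with modulus at least $Qe^{-b\Lambda}$, at $N$ points of an interval of length $D\Lambda$. Then $N\le\rho\Lambda^2$.*

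**Proof:** Suppose not, and keep only the first $N=\lfloor\rho\Lambda^2\rfloor$ points $x_1<\dots<x_N$. Let $c=\pi/(4\theta)$ and $\Pi(w)=\prod_m\tanh(c(w-x_m))$. Then $|\Pi|=1$ on the boundary of the strip, and the residue theorem gives:

$$\Big|\sum_m\frac{H(x_m)}{\Pi'(x_m)}\Big|\le\frac Q\pi.$$

The values $\Pi'(x_m)$ alternate in sign. So all terms have the same sign, and each has modulus at most $Q/\pi$. With $K(x)=-\ln\tanh(cx)$, this implies $\sum_{m'\ne m}K(|x_m-x_{m'}|)\le b\Lambda$ for every $m$.

The function $K$ is positive, decreasing, and convex, and $\sum_m(x_{m+k}-x_m)\le kD\Lambda$. Let $N'=N-\Lambda^{3/2}$. Summing over $m$ and applying Jensen's inequality:

$$Nb\Lambda\ge2\sum_{k=1}^{N-1}(N-k)K\Big(\frac{kD\Lambda}{N-k}\Big)\ge2N'\sum_{1\le k\le\Lambda^{3/2}}K\Big(\frac{kD\Lambda}{N'}\Big).$$

The last sum is a Riemann sum whose step tends to 0 and whose range tends to infinity. Since $\int_0^\infty K=\pi\theta/2$, the right side is $(1+o(1))N^2\pi\theta/(D\Lambda)$. This contradicts $\rho>Db/(\pi\theta)$ for large $\Lambda$. $\blacksquare$

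**Proposition 2.** *On every undirected graph, $\operatorname{avg}_jS_j(\varepsilon)\le(c^*+o(1))\Lambda^2$.*

**Proof:** Fix $\eta>0$ with $1/\eta$ an integer, and divide $[-1,1]$ into intervals $[t,t+\eta]$. For each interval, choose an admissible pair with $(1-\beta t)/\theta\le\omega^*(t)+\eta$. Let $a=1/(1+\eta)$.

Call $j$ *typical* if $M_j(a)\le\Lambda$ and its integral in Lemma 2 is at most $\Lambda$ for every chosen pair. By Markov's inequality, the other vertices form a fraction $O(1/\Lambda)$ of $u$. Proposition 1 gives $S_j(\varepsilon)\le C\Lambda(\Lambda+M_j(1/2))$, so they contribute $O(\Lambda)$ to the average.

Now take a swing sequence of a typical vertex, written in the variable $s$, and let $\Lambda$ be large. By (3) and (7), at most two of its points satisfy $|s|>(1+2\eta)\Lambda$. By Proposition 1, at most $6\eta\Lambda^2$ of them satisfy $\Lambda<|s|\le(1+2\eta)\Lambda$.

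Suppose that $N+1$ points lie in $[t\Lambda,(t+\eta)\Lambda]$. By the mean value theorem, $g_j'$ alternates in sign at $N$ points of this interval, with modulus at least $\varepsilon/\Lambda$. Let $H(w)=g_j'(w)e^{\beta w}$. It vanishes at both ends of the strip, because $g_j'(w)=O(e^{-|\operatorname{Re}w|})$ and $|\beta|<1$. At the $N$ points:

$$|H|\ge\Lambda^{-1}e^{-(1-\beta t+\eta)\Lambda}\ge\Lambda e^{-b\Lambda},\qquad b=1-\beta t+2\eta.$$

Lemma 3 with $Q=\Lambda$ and $D=\eta$ gives $N\le\frac\eta\pi(\omega^*(t)+3\eta)\Lambda^2$. Summing over the intervals yields $\Lambda^2$ times a Riemann sum for $c^*$, up to an error $O(\eta\Lambda^2)$. The claim follows because $\eta$ is arbitrary. $\blacksquare$

### 5.3 MATCHING LOWER BOUND

Our graphs consist of a large hub that is joined to labeled vertices by hourglass-shaped paths. The narrow waist of a path makes its conductance at $\gamma=0$ small, but the path can still transmit rapid oscillations. For $x>0$, let:

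$$\phi_x(z)=\frac{\sqrt{1+z}}{\sinh(x\sqrt{1+z})}.$$

We consider finite sums with real $c_m$ and positive $x_m,\lambda_m$:

$$F(\gamma)=c_0+\sum_{m\ge1}c_m\lambda_m\phi_{x_m}(\gamma/\lambda_m),\qquad\operatorname{cost}(F)=|c_0|+\sum_{m\ge1}|c_m|\Big(x_m+\frac{\lambda_m}{\sinh x_m}\Big). \tag{10}$$

**Lemma 4.** *Let $\operatorname{cost}(F)\le P$ and $T\ge1$. Suppose that $F$ alternates in sign at $N+1$ positive points, at which $|F(\gamma)|>2TP(1+\gamma)\varepsilon$. Then some unweighted undirected graph satisfies $\operatorname{avg}_jR_j(\varepsilon)\ge(1-1/T)N$.*

**Proof:** We first build a network whose nodes $a$ have masses $\mu_a$. At unlabeled nodes, its solution satisfies $\sum_bw_{ab}(\ell_a-\ell_b)+\gamma\mu_a\ell_a=0$. Start with a hub $o$ of mass $TP$, joined by an edge of weight $|c_0|$ to a node labeled $\operatorname{sgn}c_0$. Terms with zero coefficients are omitted.

For each term $(c,\lambda,x)$, add a path with nodes $0,\dots,K$, where node 0 is the hub and node $K$ is labeled $\operatorname{sgn}c$. Let $\delta=x/K$, and set:

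$$p_k=\frac{\cosh(k\delta-x/2)}{\cosh(x/2)},\qquad w_{k,k+1}=\frac{|c|\lambda\,p_kp_{k+1}}\delta,\qquad\mu_k=|c|\delta p_k^2\quad(0<k<K).$$

The interior of the path has mass at most $|c|x$. Let $f$ solve the equations on this path with $f_0=0$ and $f_K=1$. Since $p_{k-1}+p_{k+1}=2p_k\cosh\delta$, the numbers $v_k=p_kf_k$ satisfy:

$$v_{k-1}+v_{k+1}=2v_k\cosh\xi,\qquad\text{where }2\cosh\xi=2\cosh\delta+\delta^2\gamma/\lambda.$$

Hence $v_k=\sinh(k\xi)/\sinh(K\xi)$. The current into the hub is $|c|\lambda v_1/\delta$, which tends to $|c|\lambda\phi_x(\gamma/\lambda)$ as $K\to\infty$. At $\gamma=0$, this current is the effective conductance of the path, and its limit is $|c|\lambda/\sinh x$.

By superposition, $\ell_o(\gamma)=F_K(\gamma)/E(\gamma)$. Here $F_K$ is the total current into the hub when the hub is held at 0, so $F_K\to F$ pointwise. The denominator $E(\gamma)>0$ is the minimum of:

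$$\sum_{\{a,b\}}w_{ab}(f_a-f_b)^2+\gamma\sum_a\mu_af_a^2$$

over all $f$ that equal 1 at the hub and 0 at labeled nodes. The minimizer for $\gamma=0$ takes values in $[0,1]$. Using it as a test function bounds $E(\gamma)$ by the total conductance plus $\gamma$ times the total mass. This is at most $2TP(1+\gamma)$ for large $K$. So the hub has at least $N$ reversals, and it holds more than a fraction $1-1/T$ of the unlabeled mass.

These inequalities are strict, so we may perturb all weights and masses to rational numbers. Give the labeled nodes mass 1, and choose a positive integer $Q$ such that all $Qw_{ab}/\mu_a$ are integers. Replace each node $a$ by $Q'\mu_a$ vertices, where $Q'$ is a large multiple of all denominators. Join the classes of adjacent nodes $a$ and $b$ by a simple biregular bipartite graph with degrees $Qw_{ab}/\mu_a$ and $Qw_{ab}/\mu_b$. The solution on this graph at $Q\gamma$ is constant on each class, and equals the solution on the network at $\gamma$. $\blacksquare$

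Next, we combine paths to produce one frequency on one interval $J$. Let $\chi_J$ be the convolution of the indicator $\mathbb 1_J$ with the standard Gaussian density. It is an entire function.

**Lemma 5.** *Fix $\theta\in(\pi/2,\pi)$. Let $x\to\infty$, $\omega=x|\cos\theta|$, and $|J|=O(x)$. Let $\psi$ be either of:*

$$\psi_0(w)=\phi_x(e^w),\qquad\psi_1(w)=e^{-w}\big(\phi_x(e^w)-\phi_x(0)\big).$$

*Then there is a complex number $Z$ with $|Z|=e^{-(d(\theta)+o(1))x}$ such that:*

$$\int_{\mathbb R}\psi(s-y)\,e^{i\omega y}\chi_J(y)\,dy=Ze^{i\omega s}\big(\mathbb 1_J(s)+o(1)\big),$$

*uniformly over real $s$ at distance at least $\sqrt x$ from the endpoints of $J$.*

**Proof:** On the strip $|\operatorname{Im}w|\le\theta$, the function $\psi$ is analytic and bounded, and $\chi_J$ decays at both ends. We take the argument of $\psi$ as the variable of integration and move it to the line $\mathbb R-i\theta$. The integral becomes:

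$$e^{i\omega s}e^{-\omega\theta}\int_{\mathbb R}\Psi(y)\,\chi_J(s-y+i\theta)\,dy,\qquad\Psi(y)=\psi(y-i\theta)e^{-i\omega y}. \tag{11}$$

Let $\nu=|\cos\theta|$, $\zeta(y)=\sqrt{1+e^{y-i\theta}}$, and $\Phi(y)=\zeta(y)+i\nu y$. With $r=e^y$:

$$2(\operatorname{Re}\zeta)^2=\sqrt{(r-\nu)^2+\sin^2\theta}+1-\nu r.$$

The right side has a positive second derivative in $r$ and is minimized at $r=2\nu$. So $\operatorname{Re}\Phi$ has a unique, nondegenerate minimum at $y_0=\ln(2\nu)$. There, $\zeta=ie^{-i\theta}$ and $\zeta'=-i\nu$. Thus $\operatorname{Re}\Phi(y_0)=\sin\theta$ and $\Phi'(y_0)=0$.

For $\psi_0$, we have $\Psi=2\zeta e^{-x\Phi}/(1-e^{-2x\zeta})$. Also $|\arg\zeta|\le\theta/2$, so $|\zeta|\le C\operatorname{Re}\zeta$. It follows that, for some $\sigma>\sin\theta$ and uniformly in $y\in\mathbb R$:

$$\Psi(y)=\mathbb 1\{|y-y_0|\le1\}\,a(y)e^{-x\Phi(y)}+O(e^{-\sigma x}), \tag{12}$$

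where $a=2\zeta$. The same holds for $\psi_1$ with $a=2\zeta e^{-y+i\theta}$. To see this, choose $r_0>0$ so small that $\operatorname{Re}\sqrt{1+z}\ge(1+\sin\theta)/2$ for $|z|\le r_0$. When $e^y\ge r_0$, use $\phi_x(0)=O(e^{-x})$ and the bound $e^{-y}\le1/r_0$. When $e^y<r_0$, apply the maximum principle to $(\phi_x(z)-\phi_x(0))/z$ on the disc $|z|\le r_0$.

By Laplace's method, the number $Z_0=\int_{y_0-1}^{y_0+1}ae^{-x\Phi}\,dy$ has modulus of order $x^{-1/2}e^{-x\sin\theta}$, and:

$$\int_{y_0-1}^{y_0+1}|ae^{-x\Phi}|\,|y-y_0|\,dy=O(x^{-1/2}|Z_0|).$$

On the line $\mathbb R+i\theta$, the derivative of $\chi_J$ is bounded by a constant and $\int|\chi_J|=O(x)$. By (12), the integral in (11) is therefore $Z_0(\chi_J(s-y_0+i\theta)+o(1))$. Gaussian tails give $\chi_J(s-y_0+i\theta)=\mathbb 1_J(s)+o(1)$ for the stated $s$. The claim follows with $Z=e^{-\omega\theta}Z_0$, since $\sin\theta+\nu\theta=d(\theta)$. $\blacksquare$

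**Proposition 3.** *There are unweighted undirected graphs with $\operatorname{avg}_jR_j(\varepsilon)\ge(c^*-o(1))\Lambda^2$.*

**Proof:** Fix a small $\eta>0$ with $1/\eta$ an integer. Divide $[-(1-\eta)\Lambda,(1-\eta)\Lambda]$ into intervals $J$ of length $\eta\Lambda$. For each $J$, let $t\Lambda$ be its endpoint farther from 0. We choose $x$, and a value of $\theta$ independent of $\Lambda$, as follows.

- If $t>1/\pi$, solve $d(\theta)=1/t$ and set $x=\Lambda/d(\theta)$.
- If $0<t\le1/\pi$, take $\theta$ close to $\pi$ and set $x=\Lambda/d(\theta)$.
- If $t<0$, take $\theta$ close to $\pi$ and set $x=(1+t)\Lambda/d(\theta)$.

By (5), we can ensure that $\omega=x|\cos\theta|\ge(\omega^*(t)-\eta)\Lambda$. In all cases, $t\Lambda\le x\le\Lambda$.

Apply Lemma 5 with $\psi_1$ if $t>0$ and with $\psi_0$ if $t<0$. Let $\varrho(y)=\operatorname{Re}[e^{-\Lambda}Z^{-1}e^{i\omega y}]\,\chi_J(y)$, and define:

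$$F_J(\gamma)=c_0+\int c(y)\,e^y\phi_x(\gamma e^{-y})\,dy.$$

For $t>0$, we take $c=\varrho$ and $c_0=-\phi_x(0)\int c(y)e^ydy$. Then $F_J(e^s)=e^s(\psi_1*\varrho)(s)$. For $t<0$, we take $c(y)=e^{-y}\varrho(y)$ and $c_0=0$. Then $F_J(e^s)=(\psi_0*\varrho)(s)$.

The cost of $F_J$, with the sum in (10) read as an integral, is at most:

$$x\int|c(y)|\,dy+\frac2{\sinh x}\int|c(y)|e^y\,dy.$$

We have $\int\chi_J\le\Lambda$ and $\int\chi_J(y)e^{\pm y}dy\le2e^{|t|\Lambda}$. For $t>0$, we have $e^{-\Lambda}/|Z|=e^{o(\Lambda)}$ and $x\ge t\Lambda$. For $t<0$, we have $e^{-\Lambda}/|Z|=e^{-|t|\Lambda+o(\Lambda)}$. In both cases, the cost is at most $e^{o(\Lambda)}$.

Let $F=\sum_JF_J$, which has a fixed number of terms. If $s\in J$ is at distance at least $\sqrt\Lambda$ from the endpoints of $J$, and $\omega$ is the frequency of $J$, Lemma 5 gives:

$$F(e^s)=e^{-\Lambda}\max\{1,e^s\}\,(\cos\omega s+o(1)).$$

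At those of these points where $\omega s\in\pi\mathbb Z$, we have $|F(\gamma)|>e^{-\Lambda}(1+\gamma)/3$ for $\gamma=e^s$. After we drop at most one point per interval, the signs alternate. The number of remaining points is at least:

$$\Big(\sum_J\frac\eta\pi\big(\omega^*(t)-\eta\big)-o(1)\Big)\Lambda^2.$$

Only finitely many values of $F$ matter. So we can replace the integrals by finite Riemann sums while preserving these inequalities and the cost bound $P=e^{o(\Lambda)}$. Lemma 4 with $T=\Lambda$ now gives a graph with this average number of reversals, up to $o(\Lambda^2)$, at the threshold $e^{-\Lambda}/(6TP)=e^{-(1+o(1))\Lambda}$.

Finally, run the construction with $(1-\eta)\Lambda$ in place of $\Lambda$. The threshold then exceeds $\varepsilon$ for small $\varepsilon$, and the claim follows as $\eta\to0$. $\blacksquare$

Since $R_j\le S_j$, Propositions 2 and 3 prove (1) for both reversals and swings.

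### 5.4 TRAINING SETS

Let $U(\varepsilon)$ be the total number of times that an example enters or leaves the training set as $\gamma$ runs over $(0,\infty)$. The path of max-margin graph cuts involves at most $1+U(\varepsilon)$ different SVM problems. A single threshold can be crossed by arbitrarily small oscillations, so we average over nearby thresholds.

**Proposition 4.** *Let $\varepsilon'$ be uniform on $[\varepsilon,2\varepsilon]$. On every undirected graph:*

$$\mathbb E[U(\varepsilon')]\le(2c^*+o(1))\,n_u\Lambda^2,$$

*and the constant $2c^*$ cannot be improved.*

**Proof:** We first show that a finite sequence whose steps alternate in sign has total variation at most $\int_0^\infty S(\delta)\,d\delta$, where $S(\delta)$ is its number of swings of size $\delta$. Let $a$ be the size of the smallest step. If this step is the first or the last, delete its outer endpoint. Otherwise, delete both of its endpoints. Say that $k\in\{1,2\}$ points are deleted. The remaining steps still alternate and have size at least $a$, and the total variation drops by $ka$. Meanwhile, $S(\delta)$ drops by $k$ for $\delta\le a$ and does not increase for larger $\delta$. The inequality follows by induction, and it extends to functions by taking a supremum over such sequences.

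Now let $\kappa(x)=\int_\varepsilon^{2\varepsilon}\operatorname{sgn}(x)\mathbb 1\{|x|\ge\varepsilon'\}\,d\varepsilon'$. Since $\ell_j$ is continuous and piecewise monotone, the contribution of vertex $j$ to $\varepsilon\,\mathbb E[U(\varepsilon')]$ is the total variation of $\kappa\circ\ell_j$. The map $\kappa$ is nondecreasing and 1-Lipschitz, with range $[-\varepsilon,\varepsilon]$. So every swing sequence of $\kappa\circ\ell_j$ is one of $\ell_j$, and no swing exceeds $2\varepsilon$. By Proposition 2:

$$\mathbb E[U(\varepsilon')]\le\frac1\varepsilon\int_0^{2\varepsilon}\sum_jS_j(\delta)\,d\delta\le(2c^*+o(1))\,n_u\Lambda^2.$$

Conversely, each reversal at the threshold $2\varepsilon$ forces one exit and one entry for every $\varepsilon'\in[\varepsilon,2\varepsilon]$. So Proposition 3 gives the matching lower bound. $\blacksquare$

This result also limits the search for $\gamma$. Select the first training set on the path, and select another whenever it differs from the last selected one in more than $\delta n_u$ examples. At most $1+U(\varepsilon')/(\delta n_u)$ sets are selected. In expectation, $O(1+\Lambda^2/\delta)$ values of $\gamma$ therefore represent every training set on the path up to a fraction $\delta$ of the examples, however large or ill-conditioned the graph is.

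## 6 CONCLUSIONS

This paper measures how gradually max-margin graph cuts pass from semi-supervised to supervised learning. On undirected graphs, the worst-case average number of reversals is $(c^*+o(1))\ln^2(1/\varepsilon)$. Without symmetry, it is of order $1/\varepsilon$. Without the threshold, it is linear in the number of vertices.

Our analysis leaves some questions open. The sharp constant is asymptotic, and Proposition 1 is our only explicit bound at a given $\varepsilon$. Proposition 4 concerns a typical threshold rather than every threshold. Finally, our extremal graphs have large degrees, and we do not know whether nearest-neighbor graphs in a fixed dimension admit a smaller bound.
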